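# A Threshold in γ for Training Deep, Infinitely Wide Batch-Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Stokes and Schwab observed that networks with Batch Normalization (BatchNorm) reach a lower test loss when the scale $\gamma$ is small, and left the explanation open. We determine the effect of $\gamma$ at large depth $L$ for fully connected ReLU networks in the infinite-width kernel limit. We assume squared loss, inputs uniform on the sphere $S^d$, weight variance 2/fan-in, untrained $\gamma$, and population statistics that are differentiated exactly.

For $d\ge4$, the hidden-layer Fisher matrix has a trace that grows exponentially in $L$ and a top eigenvalue that decays exponentially. The test loss passes through a plateau of height $(1-1/\pi)\gamma^2$. Population gradient descent, with separate hidden and output learning rates, reaches any loss above the plateau in a number of steps bounded in $L$. To go below it at fixed momentum, every stable choice of layerwise rates needs $\Omega((\chi^{d/2}/2)^L)$ steps, where $\chi=\pi/(\pi-1)$. This bound is sharp up to a factor $L$. The number of labels required jumps at the same threshold. For $d=3$ the number of steps is bounded for every $\gamma$.

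## 1 Introduction

BatchNorm (Ioffe & Szegedy, 2015) standardizes each pre-activation and multiplies it by a scale $\gamma$, usually initialized to 1. Smaller values often work better (Cooijmans et al., 2016; Davis & Frank, 2021). Wei et al. (2019) estimated the top eigenvalue of the Fisher Information Matrix (FIM) by a non-rigorous mean-field calculation, and used it to predict the largest stable learning rate as a function of $\gamma$. Their experiments also showed lower test loss at smaller $\gamma$. They left both this effect and a rigorous theory for future work.

Other results point away from a flat landscape. Yang et al. (2019) analyzed the mean-field recursion around its symmetric fixed point and found that gradients explode. For ReLU and large batches, their squared norm grows by a factor $\chi=\pi/(\pi-1)$ per layer. Soleymani et al. (2026) proved exponential worst-case sensitivity. Karakida et al. (2019) bounded the top Fisher eigenvalue from below, and noted that Wei et al. do not differentiate through the mean subtraction.

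Several ingredients of our analysis have precedents for networks without BatchNorm.

- A random initial function adds to the test error in the kernel regime (Zhang et al., 2020; Chen et al., 2024).
- In the chaotic phase, depth moves that function to high frequencies (Di Lillo et al., 2024).
- The slopes of the correlation map at its two fixed points set a generalization depth scale (Xiao et al., 2020) and the singularity of the limiting kernel (Radhakrishnan et al., 2022). Our factor $2^L$ and exponent $\alpha$ are instances of these.

Those analyses of depth iterate a scalar correlation map. BatchNorm has no such map, because each neuron is divided by its own random standard deviation and the gradient passes through it.

In this paper we control the exact BatchNorm recursions for uniform inputs on the sphere, starting from the input kernel and at all large depths. We obtain the order of the top Fisher eigenvalue and the stages of the learning curve at infinite width. The main result, Theorem 3.4, gives for $d\geq 4$ an explicit threshold in $\gamma$. Below it the number of population gradient steps is bounded in depth, and above it the number is exponential.

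## 2 Preliminaries

### 2.1 Batch-Normalized Networks

Fix $d\ge3$. Inputs follow the uniform distribution $\mathcal D$ on $S^d\subset\mathbb R^{d+1}$, and $H=L^2(\mathcal D)$. The network has $L\ge2$ hidden layers of width $N$. With $h^0=x$ and $\sigma$ the ReLU,
$$
z^l=W^lh^{l-1},\qquad u^l_i=\frac{z^l_i-\mathbb E_xz^l_i}{(\operatorname{Var}_xz_i^l+\epsilon_0)^{1/2}},\qquad h^l_i=\gamma\,\sigma(u^l_i),\qquad f=W^{L+1}h^L. \tag{1}
$$
The output is scalar. The initial weights are independent centered Gaussians of variance 2/fan-in. As in the theory of Wei et al., the statistics are population averages and the shift is zero. We train $W^2,\dots,W^{L+1}$, the matrices of fan-in $N$, and hold $W^1$ and $\gamma>0$ fixed.

### 2.2 Fisher Information Matrix and Learning Dynamics

For a target $f^*\in H$, the *test loss* is $\|f-f^*\|^2$. Let $J_l$ be the Jacobian of $f\in H$ with respect to $W^l$. It is computed by backpropagation through both statistics, with $\sigma'(0)=0$. The FIM block $J_l^*J_l$ has the same nonzero eigenvalues as the operator $J_lJ_l^*$ on $H$.

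We use gradient descent with momentum $\mu\in[0,1)$, started at rest:
$$
W^l_{t+1}=W^l_t-\frac{\eta_l}{N\gamma^2}J_l^*(f_t-f^*)+\mu(W^l_t-W^l_{t-1}). \tag{2}
$$
The deterministic numbers $\eta_l\ge0$ are the *rates*. They may depend on $L$ but not on $N$.

## 3 Theory

We first give the recursions and show that they describe wide networks. We then state the eigenvalue bounds and their consequences for training. All proofs are in the Supplementary Material. Throughout,
$$
\chi=\frac{\pi}{\pi-1},\qquad \rho=\frac\chi2<1,\qquad \Lambda=\frac{\chi^{d/2}}2,\qquad \omega=\Big(1-\frac1\pi\Big)\gamma^2 .
$$
Note that $\Lambda>1$ exactly when $d\ge4$. We write $a\ll b$ for $a/b\to0$. The symbol $\asymp$ hides constants depending only on $d$.

### 3.1 Order Parameters and Their Recursions

The order parameters are operators on $H$. Let $A^\circ$ be the compression of $A$ to mean-zero functions. Start from $K_1(x,x')=x\cdot x'$.

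Given $K_l$, draw $z\sim N(0,K_l)$ and put $s=\|z\|$, $u=z/s$ and $\Pi=I-u\otimes u$. Let $D$ be multiplication by $\mathbf 1_{z>0}$. The forward and backward recursions are
$$
Q_{l+1}=\mathbb E[\sigma(u)\otimes\sigma(u)],\qquad v_{l+1}=\operatorname{tr}Q_{l+1}^\circ,\qquad K_{l+1}=Q_{l+1}^\circ/v_{l+1}, \tag{3}
$$
$$
\mathcal B_l(A)=v_l^{-1}\,\mathbb E\big[s^{-2}D\,\Pi A^\circ\Pi\,D\big]\qquad(l\ge2). \tag{4}
$$
Set $\Theta^l=\mathcal B_L\cdots\mathcal B_l(Q_l)$ for $2\le l\le L$. Also set $\Theta^{L+1}=Q_{L+1}$ and $\Theta^{\rm hid}=\sum_{l=2}^L\Theta^l$.

**Theorem 3.1.** *Fix $L,\gamma,\mu,f^*$, the rates and a number of steps. Let $N\to\infty$ and then $\epsilon_0\to0$. At initialization, $J_lJ_l^*/(N\gamma^2)\to\Theta^l$ in trace norm, in probability. The iterates converge jointly in law in $H$ to the solution of*
$$
f_{t+1}=f_t-\Theta(f_t-f^*)+\mu(f_t-f_{t-1}),\qquad f_{-1}=f_0\sim N(0,2\gamma^2Q_{L+1}), \tag{5}
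$$
*where $\Theta=\sum_l\eta_l\Theta^l$.*

The remaining results concern this limit. We call the rates *stable* if $\|\Theta\|\le2(1+\mu)$. Otherwise some mode of (5) diverges exponentially.

### 3.2 Eigenvalue Bounds

**Theorem 3.2.** *As $L\to\infty$,*
$$
\operatorname{tr}\Theta^{\rm hid}\asymp\chi^L,\qquad 
\|\Theta^{\rm hid}\|\asymp\begin{cases}L\rho^L,&d\ge4,\\ \chi^{-L/2},&d=3,\end{cases}\qquad 
\|\Theta^{\rm hid}+\Theta^{L+1}\|\to\frac1{2\pi}.
$$

The trace is the mean squared gradient of the output at one input, and it explodes. The hidden-layer FIM nevertheless becomes exponentially flat. A common learning rate is limited by the output layer, to $4\pi(1+\mu)/(N\gamma^2)$ asymptotically. The hidden layers tolerate a rate that grows exponentially with depth.

### 3.3 The Learning Curve and the Threshold in γ

Following Arora et al. (2018), we allow the normalized weights their own rate. A *two-rate scheme* has a fixed output rate $\eta>0$ and a common hidden rate $\eta_h=\eta_h(L)\ge\eta$, with $\limsup_L\|\Theta\|<2(1+\mu)$. Define
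$$
t_{\rm fast}=1/\|\Theta^{\rm hid}\|,\qquad t_{\rm slow}=\chi^{(d/2-1)L}.
$$
One example is a common rate $\eta_h=\eta<4\pi(1+\mu)$. Another is the *balanced scheme* $\eta=1$, $\eta_h=t_{\rm fast}/2$, for which $\|\Theta\|\le1$.

**Theorem 3.3.** *Fix $\gamma,\mu,f^*$ and a two-rate scheme. As $L,t\to\infty$, in probability,*
$$
\|f_t-f^*\|^2\to\begin{cases}\omega+\operatorname{Var}f^*,&\eta_ht\ll t_{\rm fast},\\ \omega,&t_{\rm fast}\ll\eta_ht\ll t_{\rm slow},\\ 0,&\eta_ht\gg t_{\rm slow}.\end{cases}
$$
*The ratio $t_{\rm slow}/t_{\rm fast}$ is of order $L\Lambda^L$ for $d\ge4$, and of order $1$ for $d=3$.*

Let $t_\varepsilon$ be the first step at which the test loss is at most $\varepsilon$. Define
$$
\gamma_c=\sqrt{\frac{\pi\varepsilon}{\pi-1}},
$$
so that $\gamma<\gamma_c$ exactly when $\omega<\varepsilon$.

**Theorem 3.4 (threshold).** *Fix $\varepsilon>0$, $\gamma$ and $f^*\in H$, and let $L\to\infty$ in (5).*

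*(a) Suppose $\gamma<\gamma_c$ or $d=3$. Under the balanced scheme with fixed $\mu$, $t_\varepsilon$ is bounded in probability.*

*(b) Suppose $\gamma>\gamma_c$ and $d\ge4$. There is $c=c(d,\gamma,\varepsilon)>0$ such that, for any stable layerwise rates and any momentum, both possibly depending on $L$,*
$$
t_\varepsilon\ge c\max\{(1-\mu)\Lambda^L,\ \Lambda^{L/2}\}
$$
*with probability tending to one.*

*(c) For $d\ge4$ and every $\gamma$, the balanced scheme with fixed $\mu$ has $t_\varepsilon=O_P(L\Lambda^L)$.*

### 3.4 The Number of Labels

Now suppose we have $n$ labelled inputs drawn independently from $\mathcal D$, with $y_i=f^*(x_i)+\text{noise}$. The noise is independent and centered, with finite variance $\varsigma^2$. The BatchNorm statistics remain population averages.

In the kernel model, a gradient step on example $i$ adds a multiple of $\Theta(x_i,\cdot)$ to $f$. So for any batch size, momentum and number of epochs,
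$$
f-f_0\in\operatorname{span}\{\Theta(x_i,\cdot):i\le n\}. \tag{6}
$$

**Theorem 3.5.** *Fix $d\ge4$, $\gamma$, $\varepsilon$, $f^*$ and $\varsigma$, and let $L\to\infty$.*

*(a) If $\gamma>\gamma_c$, there is $c>0$ such that for $n\le c\chi^{dL/2}$, with probability tending to one, every $f$ satisfying (6) has test loss above $\varepsilon$.*

*(b) Consider one pass of $f_i=f_{i-1}-(f_{i-1}(x_i)-y_i)\Theta(x_i,\cdot)$ with a suitable common rate. The expected test loss is at most $\omega+o(1)$ if $n\gg2^L/L$. It is $o(1)$ if $n\gg\chi^{dL/2}$.*

Taking $\gamma<\gamma_c$ therefore removes the dimension from the base of the exponential.

## 4 Numerical Analysis

We evaluate the constants in the theorems; no experiments were run. We have $\chi\approx1.467$, $\rho\approx0.733$ and $\gamma_c\approx1.211\sqrt\varepsilon$. The table gives the asymptotic factor by which one more layer multiplies each cost. The steps are those of the balanced scheme.

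| $d$ | Steps, $\gamma<\gamma_c$ | Steps, $\gamma>\gamma_c$ | Labels, $\gamma<\gamma_c$ | Labels, $\gamma>\gamma_c$ |
|---|---|---|---|---|
| 4 | 1 | 1.08 | at most 2 | 2.15 |
| 8 | 1 | 2.32 | at most 2 | 4.63 |
| 16 | 1 | 10.7 | at most 2 | 21.4 |
| 32 | 1 | 230 | at most 2 | 460 |

Theorem 3.2 gives a top Fisher eigenvalue proportional to $N\gamma^2$. With zero bias variance, the estimate of Wei et al. has the same form but tends to $N\gamma^2/\pi$, twice our value. Its hidden-layer terms vanish at large depth once the statistics are differentiated.

The plateau is the variance of the initial function over the inputs. BatchNorm moves this variance to frequencies of order $\chi^{L/2}$, where the Fisher eigenvalues are of order $1/t_{\rm slow}$. Without normalization the ReLU correlation map has slope at most one, and the initial function stays at bounded frequencies.

## 5 Conclusion and Future Work

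For infinitely wide BatchNorm networks on the sphere, gradient explosion does not prevent fast descent on the population loss. For $d\ge4$, the obstacle that remains under the best stable rates is the initial function, whose size is set by $\gamma$. This gives a quantitative account of the small-$\gamma$ effect in the kernel regime. Subtracting the initial function from the output would also remove the plateau.

We do not quantify the width required, and our bounds on labels remain exponential in depth. We do not treat minibatch statistics, feature learning, or $\gamma$ vanishing with the width. Rotation invariance is used throughout, so general input distributions remain open.

## References

S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. arXiv:1812.03981, 2018.

G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. NeurIPS, 2024.

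T. Cooijmans et al. Recurrent batch normalization. arXiv:1603.09025, 2016.

J. Davis, L. Frank. Revisiting batch norm initialization. arXiv:2110.13989, 2021.

S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541, 2024.

S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML, 2015.

A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

R. Karakida, S. Akaho, S. Amari. The normalization method for alleviating pathological sharpness in wide neural networks. arXiv:1906.02926, 2019.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

A. Radhakrishnan, M. Belkin, C. Uhler. Wide and deep neural networks achieve optimality for classification. arXiv:2204.14126, 2022.

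A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775, 2026.

M. Wei, J. Stokes, D. J. Schwab. Mean-field analysis of batch normalization. arXiv:1903.02606, 2019.

L. Xiao, J. Pennington, S. S. Schoenholz. Disentangling trainability and generalization in deep neural networks. arXiv:1912.13053, 2020.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. S. Schoenholz. A mean field theory of batch normalization. arXiv:1902.08129, 2019.

Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. MSML, 2020.

## 6 Supplementary Material

In Sections 6.1–6.4, the constants $c,C>0$ depend only on $d$ and on displayed subscripts.

### 6.1 Zonal kernels

Call an operator on $H$ *zonal* if it is positive semidefinite, trace class and rotation invariant. Its kernel is
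$$A(x,x')=\sum_km_k\lambda_k(A)G_k(x\cdot x'),$$
where $m_k$ is the dimension of the degree-$k$ harmonics and $G_k$ is the Gegenbauer polynomial with $G_k(1)=1$. Write $A(\varphi)$ for the value at angle $\varphi$, and $\int$ for the average over $x'$. Then
$$
|A(\varphi)|\le A(0)=\operatorname{tr}A,\qquad\lambda_k(A)=\int AG_k,\qquad\|A\|\le\int|A|.
$$
Pointwise products $A\odot R$ of zonal kernels are zonal. If $A\preceq B$, then $A\odot R\preceq B\odot R$ and $A(0)-A(\varphi)\le B(0)-B(\varphi)$.

For $0\le b\le d$, let $\|A\|_{(b)}$ be the Schatten norm of exponent $d/(d-b)$. It is nonincreasing and log-convex in $b$. It equals the trace at $b=0$ and the operator norm at $b=d$. The next claim is the standard Young inequality in this setting.

**Claim 6.1.** *For zonal $A,B$ and $a+b\le d$, we have $\|A\odot B\|_{(a+b)}\le\|A\|_{(a)}\|B\|_{(b)}$.*

*Proof.* The case $a=b=0$ is immediate. The weights $w_{ijk}=m_im_jm_k\int G_iG_jG_k$ are symmetric and nonnegative, and $\sum_kw_{ijk}=m_im_j$. For zonal $E$,
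$$\operatorname{tr}((A\odot B)E)=\sum w_{ijk}A_iB_jE_k,$$
where subscripts denote eigenvalues. Put $p=d/(d-a)$, $q=d/(d-b)$ and $r=d/(a+b)$. Then
$$
A_iB_jE_k=(A_i^pB_j^q)^{1-(a+b)/d}(A_i^pE_k^r)^{b/d}(B_j^qE_k^r)^{a/d}.
$$
Hölder's inequality bounds the sum by the product of the Schatten $p$, $q$ and $r$ norms. Duality finishes the proof. ∎

**Claim 6.2.** *Let $g$ be continuous, increasing and strictly concave, with $g(0)=0$. Let $X\ge0$ be bounded on a measure space, with $0<\int g(X)=\int X<\infty$. Then $\int g(X)^2\le\int X^2$. Equality requires that $X$ take only one nonzero value, up to null sets.*

*Proof.* There is $x_*>0$ with $g(x_*)=x_*$, and $g(x)-x$ changes from positive to negative there. Hence $(g(x)-x)(g(x)+x-2x_*)\le0$, strictly unless $x\in\{0,x_*\}$. Integrate. ∎

### 6.2 The forward recursion

Define
$$
\kappa(y)=\frac{\sqrt{1-y^2}+(\pi-\arccos y)y-1}{\pi-1}=\rho y+\sum_{j\ge2\text{ even}}p_jy^j,\qquad\kappa'(y)=\rho+\frac\chi\pi\arcsin y.
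$$
Here $p_j>0$, $\kappa(1)=1$ and $\kappa'(1)=\chi$. The function $F(y)=1-\kappa(1-y)$ is increasing and strictly concave on $[0,2]$, with $F(0)=0$ and $F(1)=1$. These functions act on kernels pointwise.

For a Gaussian field with unit variance and correlation $R$, the arc-cosine formulas read
$$
\mathbb E[\sigma(z)\otimes\sigma(z)]=\frac1{2\pi}+\frac{\kappa(R)}{2\chi},\qquad\mathbb E[\mathbf 1_{z>0}\otimes\mathbf 1_{z>0}]=\frac{\kappa'(R)}{2\chi}.
$$

We remove the random denominator by a Laplace transform, as Yang et al. (2019) do. Fix a layer, write $K=K_l$, and let $Z(\tau)=\mathbb Ee^{-\tau s^2}$. Tilting by $e^{-\tau s^2}$ gives a Gaussian with covariance
$$K(I+2\tau K)^{-1}=q_\tau R_\tau,\qquad \operatorname{tr}R_\tau=1.$$
Since $-Z'=Zq_\tau$, the measure $\nu(d\tau)=Z(\tau)q_\tau\,d\tau$ is a probability measure. If $\Phi_j$ is positively homogeneous of degree $j$ and $a\ge0$, then
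$$
\mathbb E\frac{\Phi_2(z)}{s^2}=\mathbb E_\nu\mathbb E_{R_\tau}\Phi_2,\quad
\mathbb E\frac{\Phi_2(z)}{s^4}=\mathbb E_\nu\,\tau\,\mathbb E_{R_\tau}\Phi_2,\quad
\mathbb E\frac{\Phi_0(z)}{s^2+a}=\mathbb E_\nu\frac{e^{-a\tau}}{q_\tau}\mathbb E_{R_\tau}\Phi_0. \tag{7}
$$

Put $e_l=\|K_l\|$ and $\delta_l=\int K_l(x,x')^2$, so that $\delta_l\le e_l\le\sqrt{\delta_l}$. Comparing eigenvalues gives $1\le q_\tau^{-1}\le1+2\tau e_l$ and the first statement in
$$
\frac{K}{1+2\tau e_l}\preceq R_\tau\preceq(1+2\tau e_l)K,\qquad|R_\tau-K|\le4\tau\delta_l,\qquad\int R_\tau^{\odot2}\le\delta_l. \tag{8}
$$
The second holds because $K-q_\tau R_\tau$ is zonal with trace $1-q_\tau\le2\tau\delta_l$. The third is Claim 6.2 applied to the eigenvalues.

By (7),
$$
K_{l+1}=\frac{\mathbb E_\nu\kappa(R_\tau)-b_l}{1-b_l},\qquad v_{l+1}=\frac{1-b_l}{2\chi},\qquad\lambda_0(Q_{l+1})=\frac1{2\pi}+\frac{b_l}{2\chi}. \tag{9}
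$$
Here $b_l=\mathbb E_\nu\int\kappa(R_\tau)$, which lies in $[0,\delta_l]$ because $\int R_\tau=0$.

**Claim 6.3.** *The sequence $\delta_l$ is nonincreasing and tends to $0$.*

*Proof.* Let $R$ be zonal with trace one and $\int R=0$. Put $X=1-R(x,x')$ for independent inputs. Then $\mathbb EX=1$ and $\operatorname{Var}X=\int R^{\odot2}$.

Set $V(X)=\operatorname{sd}F(X)/\mathbb EF(X)$. Claim 6.2 gives $V(X)\le\operatorname{sd}X$. By (9), $1-K_{l+1}=\mathbb E_\nu F(1-R_\tau)/(1-b_l)$. Minkowski's inequality and (8) therefore give
$$
\sqrt{\delta_{l+1}}\le\sup_\tau V(1-R_\tau)\le\sqrt{\delta_l}.
$$

To obtain a strict contraction, note that $\sqrt{1-R}$ is a pseudometric whose maximum is at least one. Two steps of angle $\varphi$ can cover any angle up to $2\min(\varphi,\pi-\varphi)$. The triangle inequality then gives $1-R(\varphi)\ge c\min(\varphi,\pi-\varphi)^2$. So no weak limit of laws of such variables $X$ has an atom at zero.

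Fix $a>0$. The laws in this weak closure with $\operatorname{sd}X\ge a$ form a compact set. On it, $V(X)/\operatorname{sd}X$ is continuous and, by Claim 6.2, less than one. Hence $\sqrt{\delta_{l+1}}\le\max(a,c_a\sqrt{\delta_l})$ with $c_a<1$. Since $a$ is arbitrary, $\delta_l\to0$. ∎

As $\delta_1=1/(d+1)\le1/4$, we have $e_l\le1/2$ and $v_l\ge1/4$.

We also need moments of $\nu$. Concavity of the logarithm gives $Z(\tau)\le(1+2\tau e_l)^{-1/(2e_l)}$, which controls any given moment for large $l$. At $l=1$ we have $R_\tau=K_1$, so (9) shows that $\lambda_k(K_2)>0$ for $k=1$ and all even $k\ge2$. Since $K_{l+1}\succeq\rho\,\mathbb E_\nu R_\tau$, each $K_l$ with $l\ge2$ has infinite rank, and its $Z$ decays faster than any power. Thus
$$
\sup_{l\ge2}\mathbb E_\nu\tau^j<\infty\ \text{ for every }j,\qquad\nu([0,1])\ge1-3^{-1/2}. \tag{10}
$$

Let $\xi_l=\chi^{-l/2}$. This is the correlation length at layer $l$.

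**Claim 6.4.** *We have $e_l\le Ce^{-cl}$ and $1-K_l(\varphi)\le C\varphi^2/\xi_l^2$. For large $l$ and $0\le\tau\le1$,*
$$
|R_\tau(\varphi)|\le(1+\varphi^2/\xi_l^2)^{-c}. \tag{11}
$$

*Proof.* Put $Y_l=1-K_l$. By (8)–(10) and the concavity of $F$, uniformly in $\varphi$,
$$
Y_{l+1}=F(Y_l)\exp(O(e_l)),\qquad K_{l+1}=\kappa(K_l)+O(\delta_l).
$$
Since $F(1/2)>1/2$, there is $l_0$ such that for $l\ge l_0$:

- if $Y_l\le1/2$, then $Y_{l+1}\ge(1+c)Y_l$;
- if $Y_l\ge1/2$, then $Y_{l+1}\ge1/2$.

Also $Y_{l_0}\asymp\varphi^2$. So the set $\{K_l>1/2\}$ has measure at most $Ce^{-cl}$.

On $[-1,1/2]$ we have $|\kappa(y)|\le c_0|y|$ with $c_0<1$. Taking $L^2$ norms gives
$$\sqrt{\delta_{l+1}}\le(c_0+C\sqrt{\delta_l})\sqrt{\delta_l}+Ce^{-cl}.$$
By Claim 6.3, $\delta_l$ and $e_l$ decay exponentially.

The multiplicative errors are now summable. The bound $F(y)\le\chi y$ gives $Y_l\le C\chi^l\varphi^2$. While $Y_l<1/2$ it grows geometrically, and $F(y)\ge\chi y\exp(-C\sqrt y)$. Hence $Y_l\ge c\min(1,\chi^l\varphi^2)$, and the first $j\ge l_0$ with $Y_j\ge1/2$ satisfies $\chi^j\varphi^2\le C$.

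For $l\ge j$ we have $|K_{l+1}|\le c_0|K_l|+Ce^{-cl}$. Therefore
$$|K_l|\le Ce^{-c(l-j)}\le C(\xi_l/\varphi)^{c'}.$$
For $l<j$ the last bound is trivial.

By (8), for $\tau\le1$, we obtain $1-R_\tau\ge c\min(1,\varphi^2/\xi_l^2)$ and $|R_\tau|\le C(\xi_l/\varphi)^c$. Finally, $R_\tau\ge\kappa(-1)-o(1)\ge-1/2$ for large $l$. These three bounds imply (11). ∎

Let $\alpha=2\log(1/\rho)/\log\chi\approx1.618$, so that $\rho^l=\xi_l^\alpha$.

**Claim 6.5.**

*(a) $\|K_l\|_{(b)}\le C_b\,\xi_l^b$ for $0\le b<\alpha$, and $\|K_l\|_{(b)}\le C_b\,\rho^l$ for $\alpha<b\le d$.*

*(b) $\lambda_k(K_l)\ge c_k\rho^l$ for $k\ge1$ and $l\ge3$, and also for $k=1$, $l=2$.*

*(c) $\sum_{k>A/\xi_l}m_k\lambda_k(K_l)\le C/A^2$ for every $A>0$.*

*Proof.* (a) By (11) at $\tau=0$, some even $q$ satisfies $\|K_l^{\odot q}\|\le\int|K_l|^q\le C\xi_l^d$. Interpolating with the trace gives $\|K_l^{\odot q}\|_{(a)}\le C\xi_l^a$.

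Claim 6.1 gives $\|R_\tau^{\odot j}\|_{(a)}\le\|R_\tau\|_{(a)}$ for all $j\ge1$. Separating the term $j=q$ of $\kappa$ and using (8)–(10),
$$
\|K_{l+1}\|_{(a)}\le(1-p_q+o(1))\|K_l\|_{(a)}+C\xi_l^a.
$$
Choose $a_0\in(0,1/4)$ with $\chi^{-a_0/2}>1-p_q$. Then $\|K_l\|_{(a)}\le C\xi_l^a$ for $0\le a\le a_0$.

Now separate the linear term of $\kappa$ instead. For $0<a\le a_0$ and $a\le b\le d$, Claim 6.1 gives
$$
\|K_{l+1}\|_{(b)}\le(\rho+Ce^{-cl})\|K_l\|_{(b)}+C\xi_l^a\|K_l\|_{(b-a)}.
$$
Increasing $b$ in finitely many steps proves the bound for $b<\alpha$. One more step, to any $b\in(\alpha,\alpha+a_0)$, gives $C_b\rho^l$. Monotonicity covers larger $b$.

(b) We have $K_3\succeq cK_2+c(K_2\odot K_2)^\circ$. The product $G_1G_{k-1}$ contains $G_k$ with a positive coefficient, so $\lambda_k(K_3)>0$ for every $k\ge1$. Now iterate $K_{l+1}\succeq\rho\exp(-Ce_l)K_l$.

(c) Divide $1-K_l(\varphi)\le C\varphi^2/\xi_l^2$ by $\varphi^2$ and let $\varphi\to0$. Fatou's lemma gives $\sum_km_k\lambda_k(K_l)k^2\le C\xi_l^{-2}$. ∎

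### 6.3 The backward recursion

Define $T_2=v_2K_2$ and $T_{l+1}=v_{l+1}K_{l+1}+\mathcal B_l(T_l)^\circ$. Then $\Theta^{\rm hid}=\mathcal B_L(T_L)$. Put
$$
M_l=\mathbb E_\nu[(1+2\tau e_l)\kappa'(R_\tau)],\qquad S_l=\mathbb E_\nu[(1+\tau)\kappa(R_\tau)].
$$

**Claim 6.6.** *For $l\ge2$ and zonal $T=T^\circ$,*
$$
\mathcal B_l(T)\succeq\rho\exp(-Ce_l)\,T,\qquad\|\mathcal B_l(T)\|\le C\|T\|,\qquad\operatorname{tr}\mathcal B_l(T)=(\chi+O(e^{-cl}))\operatorname{tr}T. \tag{12}
$$
*Moreover,*
$$
T_{l+1}\preceq(1+Cl^{-2})\,M_l\odot T_l+C(1+l^2\|T_l\|)\,S_l, \tag{13}
$$
$$
T_{l+1}\succeq\big(\mathbb E_\nu[e^{-\tau}\kappa'(R_\tau)]\odot T_l\big)^\circ\qquad\text{if }\|T_l\|\le1/4. \tag{14}
$$

*Proof.* Write $D=(I+\operatorname{sgn}z)/2$. The symmetry $z\mapsto-z$ fixes $s$ and $\Pi$ and cancels the cross terms. Hence
$$\mathcal B_l(T)\succeq(4v_l)^{-1}\mathbb E[s^{-2}\Pi T\Pi],\qquad (4v_l)^{-1}\ge\rho.$$
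Since $\mathbb E[s^2\Pi]=I-K_l$, Cauchy–Schwarz gives
$$
\mathbb E[s^{-2}\Pi T\Pi]\succeq\frac{(I-K_l)T(I-K_l)}{\mathbb Es^6}\succeq\frac{(1-e_l)^2}{1+14e_l}\,T.
$$
Here we used that zonal operators commute, and that $\mathbb Es^6=1+6\delta_l+8\operatorname{tr}K_l^3$. This proves the first part of (12).

The second part follows from $\mathbb Es^{-2}=1+O(e_l)$. For the third, the same symmetry gives
$$\operatorname{tr}\mathcal B_l(T)=(2v_l)^{-1}\mathbb E[s^{-2}(\operatorname{tr}T-\langle u,Tu\rangle)].$$
By (7), $\mathbb E[s^{-2}\langle u,Tu\rangle]=\mathbb E_\nu[\tau\operatorname{tr}(TR_\tau)]\le Ce_l\operatorname{tr}T$.

For any $\psi\in H$, the norms $\|T^{1/2}\psi\|$ and $\|T^{1/2}\Pi\psi\|$ differ by at most $\|T\|^{1/2}|\langle u,\psi\rangle|$. Cauchy–Schwarz therefore gives
$$
\Pi T\Pi\preceq(1+l^{-2})T+(1+l^2)\|T\|\,u\otimes u,\qquad s^{-2}\Pi T\Pi+\|T\|\,u\otimes u\succeq\frac T{s^2+1}.
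$$
Conjugate by $D$, use $Du=\sigma(u)$, and apply (7).

The first inequality gives (13), because centering removes the constant $1/(2\pi)$ in the arc-cosine formula. When $\|T\|\le v_l$, the second gives
$$\mathcal B_l(T)+Q_{l+1}\succeq v_l^{-1}\mathbb E\big[DTD/(s^2+1)\big],$$
which implies (14). ∎

**Claim 6.7.** *We have $\operatorname{tr}T_l\asymp\chi^l$. Also $\|T_l\|\le Cl\rho^l$ for $d\ge4$, and $\|T_l\|\le C\xi_l$ for $d=3$.*

*Proof.* By (12), $\operatorname{tr}T_l\le C\chi^l=C\xi_l^{-2}$.

Let $0<a\le a_0$ and $a\le b\le d$. Claims 6.1 and 6.5 give $\|S_l\|_{(b)}\le C\|K_l\|_{(b)}\le C\xi_l^a$. They also show that $M_l$ is a constant $\rho+O(e_l)$ plus a zonal kernel whose $(a)$-norm is at most $C\xi_l^a$. Since $\|T_l\|\le\|T_l\|_{(b)}$, inequality (13) yields
$$
\|T_{l+1}\|_{(b)}\le(\rho+C_al^{-2})\|T_l\|_{(b)}+C\xi_l^a\|T_l\|_{(b-a)}+C\|K_l\|_{(b)}.
$$

For $b<\alpha+2$, the last term is at most $C\|K_l\|_{(\max(b-2,0))}\le C_b\xi_l^{b-2}$. Increasing $b$ from zero in finitely many steps gives
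$$\|T_l\|_{(b)}\le C_b\,\xi_l^{b-2}\qquad(b<\alpha+2,\ b\le d).$$
For $d=3$, take $b=3$.

For $d\ge4$, take one more step, to some $b\in(\alpha+2,\alpha+2+a_0)$. The last two terms of the recursion are then $O(\rho^l)$, so $\|T_l\|\le\|T_l\|_{(b)}\le Cl\rho^l$.

In both cases $\|T_l\|\to0$. Centering $\mathcal B_l(T_l)$ removes trace at most $C\|T_l\|$, which is eventually less than $v_{l+1}$. So $\operatorname{tr}T_{l+1}\ge(\chi-Ce^{-cl})\operatorname{tr}T_l$ for large $l$. Together with $\operatorname{tr}T_l\ge1/4$, this gives the lower bound on the trace. ∎

**Claim 6.8.** *For each $A>0$ and all large $l$, $\lambda_k(T_{l+1})\ge c_A\chi^l\xi_l^d$ whenever $1\le k\le A/\xi_l$.*

*Proof.* Both $\kappa(1)-\kappa(y)$ and $\kappa'(1)-\kappa'(y)$ are at most $C\sqrt{1-y}$. By (8) and Claim 6.4, the increments $M_l(0)-M_l(\varphi)$ and $S_l(0)-S_l(\varphi)$ are therefore at most $C\varphi/\xi_l$.

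Put $w_l=\chi^{-l}(T_l(0)-T_l(\varphi))$. Then (13) and Claim 6.7 give
$$w_{l+1}\le(1+Cl^{-2})w_l+C\varphi/\xi_l,$$
so $w_l\le C\varphi/\xi_l$.

Bernstein's inequality for trigonometric polynomials gives $G_k(\cos\varphi)\ge1-k^2\varphi^2/2$. We can thus choose $r=r(A)>0$ such that, for $\varphi\le r\xi_l$, $\tau\le1$ and $k\le A/\xi_l$,
$$R_\tau\ge0,\qquad T_l\ge\tfrac12\operatorname{tr}T_l,\qquad G_k\ge\tfrac12.$$
For $\varphi\le c\xi_l/\sqrt j$ we also have $R_\tau^{\odot j}\ge1/2$. Using (11) for $\varphi>r\xi_l$, we get for large $j$
$$
\lambda_k(R_\tau^{\odot j}\odot T_l)\ge\xi_l^d\operatorname{tr}T_l\,\Big(cj^{-d/2}-C\int_r^\infty(1+y^2)^{-cj}y^{d-1}dy\Big).
$$
The integral is exponentially small in $j$. Fix an odd $j=j(A)$ that makes the bracket positive. The Taylor coefficients of $\kappa'$ are nonnegative, and that of $y^j$ is positive. The claim follows from (14), (10) and Claim 6.7. ∎

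### 6.4 Proof of Theorem 3.2

Iterating (12) gives $\Theta^l\succeq c\rho^{L-l}K_l$ and $\operatorname{tr}\Theta^l\le C\chi^{L-l}$ for $2\le l\le L+1$. With Claim 6.5(b), for large $L$,
$$
\|\Theta^l\|\ge c\rho^L,\qquad\operatorname{tr}\Theta^l\le C\chi^{L-l},\qquad\lambda_k(\Theta^{\rm hid})\ge c_kL\rho^L\quad(k\ge1). \tag{15}
$$
Also $\Theta^{\rm hid}\succeq cT_L$. Claim 6.8 then gives
$$
\lambda_k(\Theta^{\rm hid})\ge c_A/t_{\rm slow}\qquad(1\le k\le A/\xi_L). \tag{16}
$$
At $k=1$, (15) and (16) are the required lower bounds on $\|\Theta^{\rm hid}\|$.

The upper bounds and the trace follow from (12) and Claim 6.7. Finally, (9) shows that $\lambda_0(Q_{L+1})\to1/(2\pi)$, while $\|Q_{L+1}^\circ\|\le e_{L+1}\to0$. ∎

### 6.5 Proofs of Theorems 3.3–3.5

Write $f_0=g_0+g$. The constant $g_0$ has bounded variance, and $g\sim N(0,2\gamma^2v_{L+1}K_{L+1})$. We have $2\gamma^2v_{L+1}\to\omega$ and $\|K_{L+1}\|\to0$.

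Let $P$ be an orthogonal projection and $\psi$ a function of bounded norm, both independent of $g$. Then
$$
\|Pg\|^2=\omega\operatorname{tr}(PK_{L+1})+o_P(1),\quad\langle g,\psi\rangle=o_P(1),\quad\operatorname{tr}(PK_{L+1})\le C\xi_L(\operatorname{rank}P)^{1/d}. \tag{17}
$$
The first two statements follow from Chebyshev's inequality. The third is Hölder's inequality with Claim 6.5(a) at $b=1$.

The solution of (5) is $f_t-f^*=\phi_t(\Theta)(f_0-f^*)$, where $\phi_0=1$ and
$$\phi_j(\theta)-\phi_{j+1}(\theta)=\theta\sum_{i=0}^j\mu^{j-i}\phi_i(\theta).$$
Put $A_t=t\min\{t,(1-\mu)^{-1}\}$. Induction gives
$$
1-\theta A_t\le\phi_t(\theta)\le1\qquad\text{if }0\le\theta A_t\le1. \tag{18}
$$
For fixed $\mu$ and $\bar\theta<2(1+\mu)$, there are constants such that
$$
|\phi_t(\theta)|\le Ce^{-c\theta t}\qquad(0\le\theta\le\bar\theta). \tag{19}
$$
Indeed, near $\theta=0$ the roots of $y^2-(1+\mu-\theta)y+\mu$ are separated and have modulus at most $1-c\theta$. On the rest of the interval their moduli stay uniformly below one.

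**Proof of Theorem 3.3.** Since $\lambda_0(\Theta)\ge\eta/(2\pi)$ and $t\to\infty$, the constant mode vanishes in all three cases.

*First case.* We have $\|\Theta^\circ\|\le\eta_h/t_{\rm fast}+C\eta\rho^L\le C\eta_h/t_{\rm fast}$. By (18), $\phi_t\to1$ uniformly on the nonconstant modes. By (17), the loss tends to $\omega+\operatorname{Var}f^*$.

*Second case.* This case occurs only for $d\ge4$. By (15), $t\lambda_k(\Theta)\to\infty$ for each fixed $k$. So $\phi_t(\Theta)f^*\to0$ by (19).

Also $t\operatorname{tr}\Theta\le C\eta_ht\chi^L=o(\xi_L^{-d})$. For any small $a>0$, the modes with $\theta A_t>a$ therefore span a space of dimension $o(\xi_L^{-d})$. By (17), the projection of $g$ on that space is $o_P(1)$. On the other modes $|\phi_t-1|\le a$. Hence $\phi_t(\Theta)g-g\to0$ in probability, and the loss tends to $\omega$.

*Third case.* By (16) and (19), $\phi_t\to0$ uniformly over the degrees $k\le A/\xi_L$. The remaining part of $f^*$ tends to zero. The remaining part of $g$ has expected squared norm at most $C\gamma^2/A^2$, by Claim 6.5(c). Let $A\to\infty$.

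The ratio of the time scales follows from Theorem 3.2 and $\rho\chi^{d/2-1}=\Lambda$. ∎

**Proof of Theorem 3.4.** (a) Under the balanced scheme, $\eta_ht/t_{\rm fast}=t/2$. If $t=t(L)\to\infty$ slowly enough, Theorem 3.3 shows that the loss tends to $\omega<\varepsilon$ when $d\ge4$, and to zero when $d=3$. Hence $\mathbb P(t_\varepsilon>t(L))\to0$ for every sequence $t(L)\to\infty$. This is boundedness in probability.

(c) Apply the same argument to the third case of Theorem 3.3.

(b) Stability implies $\eta_l\|\Theta^l\|\le4$. By (15),
$$
\operatorname{tr}\Theta\le C\sum_l\rho^{-L}\chi^{L-l}\le C2^L.
$$
Choose $a\in(0,1)$ with $(1-a)^3\omega>\varepsilon$. Put $B=c_1\Lambda^L$, and let $P$ project onto the nonconstant modes with $\theta\le a/B$. The codimension of $P$ is at most
$$1+B\operatorname{tr}\Theta/a\le1+Cc_1\xi_L^{-d}/a.$$
For small $c_1$, (17) gives $\|P(g-f^*)\|^2\ge(1-a)\omega-o_P(1)$. By (18), simultaneously for all $t$ with $A_t\le B$,
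$$
\|f_t-f^*\|^2\ge(1-a)^2\|P(g-f^*)\|^2\ge(1-a)^3\omega-o_P(1).
$$
So $A_{t_\varepsilon}>c_1\Lambda^L$ with probability tending to one, which gives both bounds. ∎

**Proof of Theorem 3.5.** (a) Let $P$ project onto the orthogonal complement of the constants and of the span in (6). It is independent of $g$ and has codimension at most $n+1$. By (17), every $f$ satisfying (6) has
$$\|f-f^*\|^2\ge\|P(g-f^*)\|^2\ge\omega\big(1-C\xi_L(n+1)^{1/d}\big)-o_P(1).$$
For small $c$, this exceeds $\varepsilon$ with probability tending to one.

(b) We use the standard second-moment recursion. Let $E_{i,k}$ be the expected squared norm of the degree-$k$ part of $f_i-f^*$. Put $E_i=\sum_kE_{i,k}$ and $\theta_k=\lambda_k(\Theta)$. The degree-$k$ part of $\Theta(x,\cdot)$ has squared norm $m_k\theta_k^2$ for every $x$. Hence
$$
E_{i+1,k}=(1-2\theta_k)E_{i,k}+m_k\theta_k^2(E_i+\varsigma^2).
$$
If $\operatorname{tr}\Theta\le1/2$, summing gives
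$$
E_i\le\sum_k(1-2\theta_k)^iE_{0,k}+\tfrac12\operatorname{tr}\Theta\,\big(\max_{j<i}E_j+\varsigma^2\big).
$$
In particular $E_i$ stays bounded. The last term is then $o(1)$ whenever the common rate satisfies $\eta\chi^L\to0$.

If $n\gg2^L/L\asymp\chi^Lt_{\rm fast}$, choose such a rate with $\eta n\gg t_{\rm fast}$. By (15), the contributions of $f^*$ and $g_0$ to the first sum vanish. That of $g$ is at most $\omega+o(1)$.

If $n\gg\chi^{dL/2}=\chi^Lt_{\rm slow}$, choose the rate with $\eta n\gg t_{\rm slow}$. Then (16) and Claim 6.5(c) remove the contribution of $g$ as well. ∎

### 6.6 Proof of Theorem 3.1

We follow the kernel-limit strategy of Jacot et al. (2018) and Lee et al. (2019), treating each neuron as an element of $H$. Fix $\epsilon_0>0$. Constants may now depend on everything except $N$. We work on the event that $\|W^l\|\le4$ for all $l\ge2$, whose probability tends to one.

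Write $\bar z=z-\mathbb E_xz$, $s=(\|\bar z\|^2+\epsilon_0)^{1/2}$, $u=\bar z/s$ and $\Psi(z)=\gamma\sigma(u)$. Backpropagation uses
$$\Psi'(z)\dot z=\gamma s^{-1}\mathbf 1_{u>0}\,(I-u\otimes u)(\dot z-\mathbb E_x\dot z).$$
This operator is uniformly bounded. It is strongly continuous at every $z$ for which $\bar z\ne0$ almost everywhere.

**Step 1: the initial function.** Given the earlier layers, the $z_i^l$ are independent Gaussians in $H$ with covariance $\frac2N\sum_jh_j^{l-1}\otimes h_j^{l-1}$. Since $\|h_j\|\le\gamma$, the law of large numbers and induction show that these covariances converge in trace norm, in probability.

The limits are zonal and have nonzero centered parts. So the limiting $\bar z$ is almost surely nonzero almost everywhere. The same argument at the output shows that $f_0$ converges in law to a Gaussian.

**Step 2: the initial kernel.** Step 1 covers $l=L+1$. For $l\le L$, differentiate in a direction $\dot W^l$ with fresh independent $N(0,1/N)$ entries, and mark the derivatives by dots.

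At each layer from $l$ on, the pairs $(z_i,\dot z_i)$ are conditionally independent Gaussians in $H\times H$, so the argument of Step 1 applies. In the limit $z$ and $\dot z$ are independent. This holds at layer $l$, and it propagates because $\mathbb E[\Psi(z)\otimes\Psi'(z)\dot z]=0$. The covariance $A$ of $\dot z$ starts as $\lim\frac1N\sum_jh^{l-1}_j\otimes h_j^{l-1}$ and evolves by
$$
A\mapsto2\,\mathbb E[\Psi'(z)A\Psi'(z)^*]. \tag{20}
$$
Call its value at the output $A_*$.

Let $a=(W^{L+1})^\top$. For $r\in H$,
$$N^{-1}\|J_l^*r\|^2=a^\top Ma,\qquad M_{ij}=\mathbb E_{\dot W}\langle r,\dot h_i^L\rangle\langle r,\dot h_j^L\rangle.$$
The matrix $M$ is independent of $a$, and $\|M\|\le C\|r\|^2$. So $a^\top Ma-\frac2N\operatorname{tr}M\to0$ in probability. The bound $\frac1N\sum_i\|\dot h^L_i\|^2\le C\|\dot W^l\|^2$ gives uniform integrability, and hence $\frac2N\operatorname{tr}M\to\langle r,A_*r\rangle$.

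Likewise, for each finite-rank projection $P$, the mean over $a$ of $N^{-1}\operatorname{tr}((I-P)J_lJ_l^*)$ tends to $\operatorname{tr}((I-P)A_*)$. Markov's inequality then gives $J_lJ_l^*/N\to A_*$ in trace norm.

**Step 3: stability of the Jacobian.** Let $J$ be the Jacobian in all trained weights. Consider perturbations $\Delta W$ of Frobenius norm at most $R/\sqrt N$, for fixed $R$, and directions $\dot W$ of norm at most $1/\sqrt N$.

Write $X\prec Y$ if $X\le Y\log^CN$ with probability tending to one, uniformly over these choices and over inputs. For a neuron put $|z|_x=|z(x)|+\|z\|$.

At initialization, $x\mapsto h^l(x)$ has Euclidean norm and Lipschitz constant $O(\sqrt N)$. Gaussian tails and a net on the sphere give $|u_i^l(x)|\prec1$. Direct calculation gives
$$
|\Delta u|_x\le C(1+|u(x)|)\,|\Delta z|_x,\qquad|\Psi'(z)\dot z|_x\le C(1+|u(x)|)\,|\dot z|_x.
$$
By induction over the layers, $\sum_i|\Delta z_i^l|_x^2\prec1$ and $\sum_i|\dot z^l_i|_x^2\prec1$. Here the dots are derivatives at the perturbed weights.

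Next we count sign changes. Put $\bar m_j=\mathbb E_x\sigma(u_j^{l-1})=\frac12\mathbb E_x|u_j^{l-1}|$. The conditional variance of $\bar z_i^l(x)$ is at least
$$\frac{2\gamma^2}N\sum_j\bar m_j^2\,\mathbf 1\{u_j^{l-1}(x)\le0\}.$$
By Step 1, $\frac1N\sum_j\bar m_j^2$ has a positive limit, so we may restrict to the event that it exceeds half that limit. Flipping the signs of rows of $W^{l-1}$ independently preserves its law and every $\bar m_j$. By Hoeffding's inequality, the variance is therefore bounded below at each $x$, except with probability $e^{-cN}$.

Hence $n_0(x)=\#\{i:|\bar z_i^l(x)|\le N^{-1/3}\}$ satisfies $\int n_0\prec N^{2/3}$. The number of units that change sign at $x$ is $\prec n_0(x)+N^{2/3}$.

Put $\mathcal E_i=(\Psi'(z_i+\Delta z_i)-\Psi'(z_i))\dot z_i$. Then
$$|\mathcal E_i(x)|\prec\big(\mathbf 1\{\text{unit $i$ changes sign at }x\}+|\Delta z_i|_x\big)\,|\dot z_i|_x.$$
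Hölder's inequality gives $\int\|\mathcal E(x)\|_{\ell^{4/3}}^4\prec N^{2/3}$.

By telescoping, $(J(W+\Delta W)-J(W))\dot W$ is the sum over layers of the images of these errors under the initial tangent map, up to terms $\prec N^{-1/2}$. Each image has the form
$$
U(x)\cdot\mathcal E(x)+\int V(x,x')\cdot\mathcal E(x')\,d\mathcal D(x').
$$
The vectors $U$ and $V$ are images of $a$ under matrices that are independent of $a$ and have norm $\prec1$. Their coordinates are thus conditionally Gaussian with variance $\prec1/N$. So $\int\|U\|_{\ell^4}^4$ and $\iint\|V\|_{\ell^4}^4$ are $\prec1/N$.

By Hölder's inequality, each image has $H$-norm $\prec N^{-1/4}N^{1/6}$. Consequently
$$
\|J(W+\Delta W)-J(W)\|\prec N^{1/2-1/12}. \tag{21}
$$

**Step 4: the dynamics.** By Step 2, (21) and induction, a fixed number of steps of (2) stays in a ball of radius $R/\sqrt N$. This holds with probability as close to one as desired if $R$ is large.

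The backpropagation formula gives the derivative almost everywhere along any segment. So (21) implies $f_{t+1}-f_t=J(W_0)(W_{t+1}-W_t)+o_P(1)$. This is (5), with the kernels of Step 2.

**Step 5: the limit $\epsilon_0\to0$.** At $\epsilon_0=0$, the covariance of $\bar z^l$ is $2\gamma^2v_lK_l$, and (20) is $\mathcal B_l$. So $A_*=\gamma^2\Theta^l$ in that case.

As $\epsilon_0\to0$, the covariances converge in trace norm by induction over the layers. For $l\ge2$, at least five eigenvalues of the centered covariance stay bounded below, so $s^{-2}$ is bounded in $L^2$ and uniformly integrable. The kernels therefore converge in trace norm as well, and so do the laws of the iterates. ∎
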